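# A One-Formula Proof of the Poisson Representation of the Poisson Indel Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem of Bouchard-Côté and Jordan that the Poisson Indel Process (PIP), defined locally as a Markov process of insertions, deletions and substitutions, can also be generated globally from a Poisson process on the phylogeny. The original proof is an induction over the edges, supported by two lemmas on the distribution of sequence lengths. We replace it by one calculation: the two descriptions give every complete evolutionary history the same density. The calculation needs no induction and no information about sequence lengths away from the root. It identifies the joint law of all sequences on the tree, including the order and homology of their characters. Reversibility follows from the same formula.

## 1 Introduction

Inferring a phylogeny together with a sequence alignment requires a model of insertions and deletions. The classical choice is the TKF91 model [10], for which the known methods of summing over ancestral histories are expensive when there are many taxa. Bouchard-Côté and Jordan [1] introduced the PIP, in which the total insertion rate does not grow with the sequence. Their main theorem says that the characters of this model can be scattered on the tree by a Poisson process and then evolved independently. It is the basis of their linear-time likelihood algorithm. For extensions and applications see [11] and the survey [7].

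The only proof of this theorem that we have found is the one in [1, Appendix A]. It carries two induction hypotheses through the edges in preorder: the string at each vertex has Poisson length, and the events on each edge have the correct law. The first rests on a lemma computing a survival probability and a second lemma that applies the Colouring Theorem. The second rests on the Interval Theorem for Poisson processes and the Doob–Gillespie construction. The place in the string at which an insertion lands is left implicit.

Two other lines of work are close to ours. In stochastic Dollo models, unordered traits are born and die on a tree, and Nicholls and Gray [8] derive the likelihood from the Poisson density of the birth points. For sequences, Miklós, Lunter and Holmes [6] compute likelihoods of individual indel trajectories. Ezawa [2] uses such trajectory formulas to factor alignment probabilities when different regions contribute additively to the total event rate. The idea that additive rates make a trajectory likelihood factor is therefore not new.

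Here we apply that idea character by character, on the whole tree at once. The total event rate of the PIP is a constant plus one term for each character. Hence the density of a history is a constant times one factor for each character, and this is exactly the density produced by the Poisson construction.

Section 2 derives the one standard formula that we need. Section 3 defines the two processes and states the results, and Section 4 comments on the scope of the argument. The proofs are in Appendix A.

## 2 Background

Let $\tau$ be a finite tree with edge lengths and root $\Omega$, regarded as a continuum of points. We write $\tau(dx)$ for length measure, $\|\tau\|$ for the total length, and $\tau_x$ for the subtree descending from a point $x$.

A Markov jump process runs down the tree as follows. In state $s$ it waits an exponential time whose rate $R(s)$ is the sum of the rates of all possible events. It then chooses an event with probability proportional to its rate. This is the same as racing independent exponential clocks, one for each event. At a vertex, the state is copied to the child edges, which evolve independently.

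Consider a segment of length $b$ on which the process visits $s_0,\dots,s_m$ through events of rates $a_1,\dots,a_m$ at times $t_1<\dots<t_m$. Put $t_0=0$. Given $s_0$, this trajectory has density

$$
\prod_{j=1}^m\left[R(s_{j-1})\,e^{-R(s_{j-1})(t_j-t_{j-1})}\,\frac{a_j}{R(s_{j-1})}\right]e^{-R(s_m)(b-t_m)} .
$$

Cancel the factors $R(s_{j-1})$ and multiply over the edges. Given the state at the root, a trajectory $s(\cdot)$ on the tree has density

$$
\Big(\prod_{\text{events}}\text{rate of the event}\Big)\,
\exp\Big(-\int_\tau R(s(x))\,\tau(dx)\Big). \tag{1}
$$

If an event involves drawing a real number, its rate is understood as a density in that number.

## 3 The Poisson Indel Process

Fix a finite alphabet $\Sigma$, rates $\lambda,\mu>0$, and a substitution rate matrix $\theta$ on $\Sigma$ with stationary distribution $\pi$. If there are several stationary distributions, fix one throughout. Let $\Sigma_\varepsilon=\Sigma\cup\{\varepsilon\}$, where $\varepsilon$ denotes absence.

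### 3.1 Local description

Each character has a letter in $\Sigma$ and a *position* in $[0,1]$, and it keeps its position until it is deleted. The string $Y(x)$ lists the letters present at $x$ in increasing order of position.

The root carries a Poisson number of characters with mean $\lambda/\mu$. Their letters have law $\pi$ and their positions are uniform, all independently. Along the tree, the state evolves as a jump process with three kinds of event:

- at rate $\lambda$, a character is inserted, with a letter of law $\pi$ and an independent uniform position;
- each character with letter $\sigma$ changes its letter to $\sigma'\ne\sigma$ at rate $\theta_{\sigma,\sigma'}$;
- each character is deleted at rate $\mu$.

The positions are the real numbers by which [1, footnote to Section 3.1] defines uniform insertion. Their law at the root is not spelled out there, and we draw them just as for inserted characters. Proposition 3 below shows that the positions cannot be dispensed with.

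### 3.2 Poisson process representation

The global description takes a finite measure $\nu$ on $\tau$ of mass $\|\nu\|$, a rate matrix $Q$ on $\Sigma_\varepsilon$ with $\varepsilon$ absorbing, and an initial distribution on $\Sigma$.

First sample a Poisson process of intensity $\nu$ and list its points in uniformly random order as $X_1,\dots,X_I$. By the standard construction of a finite Poisson process [5, Chapter 3], this means that $I$ is Poisson with mean $\|\nu\|$ and that, given $I$, the $X_i$ are independent with law $\nu/\|\nu\|$.

Next, independently for each $i$, draw a letter from the initial distribution at $X_i$ and run the chain $Q$ down $\tau_{X_i}$. Extending the result by $\varepsilon$ outside $\tau_{X_i}$ gives a *homology path* $H_i:\tau\to\Sigma_\varepsilon$. The string $Y(x)$ is $H_1(x)\cdots H_I(x)$ with the symbols $\varepsilon$ erased. The alignment has as its columns the restrictions of $H_1,\dots,H_I$ to the leaves, with all-$\varepsilon$ columns omitted.

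To compare the two descriptions, we also draw $I$ independent uniform numbers and give the $i$th smallest to $H_i$ as its position. This changes neither the strings nor the alignment.

### 3.3 Characterization

Both descriptions produce a *history*

$$
\big((r_1,h_1),\dots,(r_k,h_k)\big),\qquad 0<r_1<\dots<r_k<1,
$$

which lists the position and homology path of every character that appears anywhere on the tree. In the local description, $h_i(x)$ is the letter at $x$ of the character with position $r_i$, or $\varepsilon$ if that character is absent. Thus the history and the local trajectory determine each other. In both descriptions, the strings and the alignment are the same functions of the history.

**Theorem 1** (Bouchard-Côté and Jordan [1]). *Let $\tau$ be rooted arbitrarily, and set*

$$
\nu(dx)=\lambda\,\tau(dx)+\frac{\lambda}{\mu}\,\delta_\Omega(dx).
$$

*Let $Q$ be the rate matrix with $\varepsilon$ absorbing and with $Q_{\sigma,\sigma'}=\theta_{\sigma,\sigma'}$ and $Q_{\sigma,\varepsilon}=\mu$ for distinct $\sigma,\sigma'\in\Sigma$. Take the quasi-stationary distribution of $Q$ as the initial distribution. Then the local and global descriptions give the history the same law. In particular, they give the same joint law to the strings $(Y(x))_{x\in\tau}$ and the alignment.*

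The quasi-stationary distribution here is simply $\pi$. Indeed, the restriction of $Q$ to $\Sigma$ is $\theta-\mu\,\mathrm{Id}$. A chain started from a law $p$ and conditioned to survive until time $t$ therefore has law $pe^{t\theta}$, so quasi-stationarity for $Q$ means stationarity for $\theta$.

The next result contains [1, Proposition 2]. We derive it after the theorem, whose proof does not use it.

**Proposition 2.** *If $\theta$ is reversible with respect to $\pi$, the law of the history does not depend on the choice of root. In particular, the PIP is reversible, and at every point of the tree the string has Poisson length with mean $\lambda/\mu$.*

One might instead read "uniform insertion" as a fresh choice among the $n+1$ gaps of a string of length $n$. That rule defines a Markov chain on strings. The following observation shows that no such chain can agree with the global description, so the theorem must be read with positions as in Section 3.1.

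**Proposition 3.** *Suppose that $\pi$ gives positive mass to at least two letters. Along a single edge, the string process $Y$ of the global description is not Markov.*

## 4 Discussion

The proof of Theorem 1 uses only formula (1) and the additivity of the total rate. It does not assume that $\theta$ is reversible, as [1] does. The calculation is also unchanged if the deletion rate depends on the letter, if $\pi$ is an arbitrary distribution used in both descriptions, or if $\lambda/\mu$ is replaced by any other mean at the root and in $\nu$.

This explains why the length lemmas of [1] can be avoided. They show that the process is in equilibrium, and the Poisson representation holds whether or not it is. The equilibrium statement is recovered afterwards, in Proposition 2, by moving the root.

## References

[1] A. Bouchard-Côté and M. I. Jordan. Evolutionary inference via the Poisson Indel Process. *Proc. Natl. Acad. Sci. USA* 110:1160–1166, 2013. Section numbers refer to arXiv:1207.6327.

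[2] K. Ezawa. General continuous-time Markov model of sequence evolution via insertions/deletions: are alignment probabilities factorable? *BMC Bioinformatics* 17:304, 2016.

[3] J. Felsenstein. Evolutionary trees from DNA sequences: a maximum likelihood approach. *J. Mol. Evol.* 17:368–376, 1981.

[4] F. P. Kelly. *Reversibility and Stochastic Networks.* Wiley, 1979.

[5] G. Last and M. Penrose. *Lectures on the Poisson Process.* Cambridge University Press, 2017.

[6] I. Miklós, G. A. Lunter and I. Holmes. A "long indel" model for evolutionary sequence alignment. *Mol. Biol. Evol.* 21:529–540, 2004.

[7] M. Mrzik, M. Gil and M. Anisimova. Toward scalable and coherent statistical inference of evolutionary history with indels. arXiv:2612.04215, 2026.

[8] G. K. Nicholls and R. D. Gray. Dated ancestral trees from binary trait data and their application to the diversification of languages. *J. R. Stat. Soc. B* 70:545–566, 2008. arXiv:0711.1874.

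[9] J. R. Norris. *Markov Chains.* Cambridge University Press, 1997.

[10] J. L. Thorne, H. Kishino and J. Felsenstein. An evolutionary model for maximum likelihood alignment of DNA sequences. *J. Mol. Evol.* 33:114–124, 1991.

[11] Y. Zhai and A. Bouchard-Côté. A Poissonian model of indel rate variation for phylogenetic tree inference. *Syst. Biol.* 66:698–714, 2017.

## Appendix A. Proofs for the Main PIP Properties

A history with finitely many events consists of discrete data and real coordinates. The discrete data are $k$ and, for each character, its first letter, whether it is present at the root, and the edges, types and order of its events. The real coordinates are the positions and the locations of the events along their edges. Densities are taken with respect to counting measure on the former and Lebesgue measure on the latter. Listing the coordinates by character rather than in order of occurrence only permutes them, and ties have probability zero. Formula (1), which we derived from the usual holding-time construction [9, Chapter 2], thus applies with this reference measure.

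**Proof of Theorem 1.** Put $q(\sigma)=-Q_{\sigma,\sigma}$, so that $q(\varepsilon)=0$. For a homology path $h$, let $\sigma(h)$ be its first letter. Let $c(h)=\lambda/\mu$ if $h$ starts at the root, and $c(h)=\lambda$ otherwise. Define

$$
w(h)=c(h)\,\pi_{\sigma(h)}\Big(\prod_{\sigma\to\sigma'}Q_{\sigma,\sigma'}\Big)\exp\Big(-\int_\tau q(h(x))\,\tau(dx)\Big),
$$

where the product runs over the substitutions and deletions in $h$. We show that in both descriptions the history has density

$$
e^{-\|\nu\|}\prod_{i=1}^k w(h_i). \tag{2}
$$

*Global description.* An insertion point has density $c/\|\nu\|$. By (1), applied to the subtree below that point, a homology path has density $w/\|\nu\|$. Given $I=k$, the paths are independent and the sorted positions have density $k!$. The history therefore has density

$$
e^{-\|\nu\|}\frac{\|\nu\|^k}{k!}\cdot k!\cdot\prod_{i=1}^k\frac{w(h_i)}{\|\nu\|},
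$$

which is (2).

*Local description.* If $n$ of the characters are present at the root, the root state has density

$$
e^{-\lambda/\mu}\frac{(\lambda/\mu)^n}{n!}\cdot n!\prod_{h_i(\Omega)\ne\varepsilon}\pi_{\sigma(h_i)}
\;=\;e^{-\lambda/\mu}\prod_{h_i(\Omega)\ne\varepsilon}c(h_i)\,\pi_{\sigma(h_i)} .
$$

Each remaining character enters through an event of rate $\lambda\pi_{\sigma(h_i)}=c(h_i)\pi_{\sigma(h_i)}$. Every other event is a substitution or deletion $\sigma\to\sigma'$ in exactly one $h_i$, and has rate $Q_{\sigma,\sigma'}$. The total rate at $x$ is

$$
\lambda+\sum_{i=1}^k q(h_i(x)).
$$

Multiplying the root density by (1) and collecting the factors with index $i$ gives $e^{-\lambda/\mu-\lambda\|\tau\|}\prod_i w(h_i)$. This is (2), because $\|\nu\|=\lambda/\mu+\lambda\|\tau\|$.

The two laws thus agree on histories with finitely many events. These histories have probability one in the global description, since $I$ is finite and $Q$ has bounded rates. Hence the laws are equal. ∎

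**Proof of Proposition 2.** We reverse paths by detailed balance [4, Chapter 1], as in Felsenstein's pulley principle [3].

Subdivide edges so that both proposed roots are vertices; this does not alter the global description. For either root, and ignoring values at the jump points, a homology path is a step function whose support $S=\{x:h(x)\ne\varepsilon\}$ is nonempty and connected, with jumps interior to edges. The set of such functions, the reference measure and $\|\nu\|$ do not depend on the root. By (2), it suffices to show that $w(h)$ does not depend on it either.

Let $d$ be the number of boundary points of $S$. Each is a deletion or an insertion away from the root. Since $\lambda=(\lambda/\mu)\mu$, we have

$$
w(h)=\frac{\lambda}{\mu}\,\mu^{d}\,\exp\Big(-\int_\tau q(h(x))\,\tau(dx)\Big)\cdot\pi_{\sigma(h)}\prod_{\text{substitutions }\sigma\to\sigma'}\theta_{\sigma,\sigma'} .
$$

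Only the part after the dot involves the root. Changing the root moves the starting point of $h$ along a path in the closure of $S$, and reverses exactly the substitutions on that path. If the letters along it are $\sigma_0,\dots,\sigma_m$, detailed balance gives

$$
\pi_{\sigma_0}\theta_{\sigma_0,\sigma_1}\cdots\theta_{\sigma_{m-1},\sigma_m}
=\pi_{\sigma_m}\theta_{\sigma_m,\sigma_{m-1}}\cdots\theta_{\sigma_1,\sigma_0}.
$$

So $w(h)$ is unchanged. Exchanging the two ends of a single edge gives reversibility. Placing the root at $x$ gives the law of the length of $Y(x)$. ∎

**Proof of Proposition 3.** Let the edge be $[0,t]$, fix $0<s<t$, and choose distinct letters $a,b$ of positive mass. Consider histories made of exactly three paths, with no substitutions:

- $A$ has letter $a$ throughout;
- $B$ starts at the root with letter $b$ and is deleted before $s$;
- $C$ is inserted after $s$ with letter $b$ and survives to $t$.

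By (2), the six orders of these paths have the same positive probability. In all of them $Y(s)=a$.

Condition on $Y$ changing exactly once in $[0,s]$, from $ab$ to $a$. A single further change to $ba$ arises from the order $CAB$. A single further change to $ab$ arises from $ACB$ or $ABC$. The conditional probabilities of these two futures are thus in the ratio $1:2$.

If the first change is instead from $ba$ to $a$, the same two futures arise from $CBA$ or $BCA$, and from $BAC$, respectively. The ratio is now $2:1$. The future after $s$ therefore depends on more than $Y(s)$. ∎
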